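# Spectrally Neutral Demand Allocation for Inventory Control in Online Marketplaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that splits stationary Gaussian demand among $N$ sellers by causal linear filters can change their safety stocks without changing their mean demand. Caldentey and Xie showed that every one-step forecast error above the uniform-split level can be imposed equally on all sellers. They asked what remains implementable if sellers must have identical spectral densities. We show that with two sellers only the uniform split survives, whereas with three or more the whole range survives and is implemented by stable finite-order filters. Order six suffices for every even $N\ge4$. For odd $N$, no fixed order covers the range. For $N\ge 3$, the platform can also prescribe the common spectrum, if filters of infinite order are allowed. An integrable seller-to-market spectral ratio that gives finite variance and is at least $(N-2)^{-2}$ is implementable exactly when it is a quotient of bounded analytic functions, as rational ratios are. If the ratio stays uniformly below this threshold, only the uniform split is possible. The construction rests on an exact decomposition into $N$ inner functions.

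*Key words:* Inventory control; Demand allocation; Platform neutrality; Time-series forecasting; Inner functions.

## 1. Introduction

A marketplace that routes orders also determines the data from which its sellers forecast. Caldentey and Xie (2026), henceforth CX, showed that this gives the platform control over inventories it does not own. They call an allocation *neutral* if all sellers have the same mean demand and the same one-step root mean squared forecast error (root MSFE). Their main result is that neutral allocations implement exactly the root MSFEs in $[\sigma_{\rm L},\infty)$, where $\sigma_{\rm L}$ is the value under uniform splitting.

Equal one-step errors can conceal large differences. With i.i.d. market demand, the CX policy for an even number of sellers gives half of them positively autocorrelated orders and the other half negatively autocorrelated orders. Their MSFEs for two-period demand can differ by a factor arbitrarily close to five. In their conclusion, CX raise the problem of characterizing what is implementable under stronger requirements, including identical spectral densities. We take up that problem: *how much control does the platform keep when all sellers' demand processes must have the same law?* We call this requirement *spectral neutrality* and study it within the CX class of causal linear allocations of stationary Gaussian demand.

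First, we determine the implementable root MSFEs for every $N\ge2$ (Theorem 1). For $N=2$ the set collapses to $\{\sigma_{\rm L}\}$. For $N\ge3$ it is still $[\sigma_{\rm L},\infty)$, so the CX theorem holds with equality of one statistic replaced by equality in law. Our policies have finite order and, like those of CX, give each seller the share $1/N$ of current demand plus a predetermined offset. Their order is at most six for even $N$, but must grow without bound with the target for odd $N$.

Second, for $N\ge3$ we pass from a scalar target to a whole spectrum (Theorem 2). There is a sharp threshold, $(N-2)^{-2}$, for the ratio of seller to market spectral density. We characterize the implementable ratios that stay at or above it, allowing filters of infinite order. Among ratios that stay uniformly below it, only that of the uniform split is implementable. For example, i.i.d. demand with standard deviation $s$ can be split into $N$ i.i.d. streams with common standard deviation $\sigma$ if and only if $\sigma=s/N$ or $\sigma\ge s/(N-2)$. We do not characterize the ratios that fall in neither regime.

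**Roadmap.** Section 2 discusses earlier work. Sections 3 and 4 give the model and the basic constraints. Section 5 contains the main results, Section 6 an example, and Section 7 a discussion of lead times and scope. Section 8 concludes. Proofs are in the appendices.

## 2. Related Literature

The paper draws on work in platform operations, in forecasting for inventory control, and in function theory.

### 2.1. Demand allocation and neutrality

The model and the use of inner–outer factorization to analyze it are due to CX. Their Proposition 1 gives the lower bound $\sigma_{\rm L}$. Their Propositions 3 and 4 attain every larger value, with moving averages of order one for even $N$ and order two for odd $N$. Neither construction is spectrally neutral. Yang, Horel and Dahleh (2026) study a different use of allocation, in which the platform combines it with disclosure to influence prices.

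### 2.2. Forecastability in supply chains

Caldentey et al. (2025) and Talwai et al. (2026) design a retailer's order filter to control a supplier's forecast error. They use the fact that inner factors leave spectral densities unchanged. Our problem involves $N$ filters that share an outer factor and have a prescribed sum.

### 2.3. Sums of inner functions

Fisher (1968) and Marshall (1976) proved that convex combinations of Blaschke products are dense in the unit balls of the disk algebra and of $\mathbb H^\infty$, respectively; see Mashreghi and Ransford (2017). Nakazi (1992) studied sums of two inner functions. We need an exact sum with a prescribed number of terms, all with real coefficients. The condition that arises is the pseudocontinuation condition of Douglas, Shapiro and Shields (1970).

The closest analogue concerns unital $C^*$-algebras, where every element of norm at most $N-2$ is a sum of $N$ unitaries (Kadison and Pedersen 1985, for strict inequality; Haagerup, Kadison and Pedersen 2007). Those theorems do not produce analytic summands. Proposition 5 does, with the same constant, and we know of no earlier version of it.

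Several ingredients of our proofs are classical. Averaging Möbius transforms is standard in the approximation theory just cited. Elliptic parametrizations of plane quadrilaterals go back to Darboux (1879) and underlie the periodic identity in the proof of Lemma 1. Appendix B uses Hensel's lemma and an iteration modeled on Aleksandrov's (1982) construction of inner functions in the ball.

**Positioning and contributions.** For $N\ge3$ we obtain the CX range under a strictly stronger constraint, and we show that this is impossible for $N=2$. We also extend implementability from forecast errors to spectra. The cost is that our filters are more complicated than short moving averages.

## 3. Model Setup

Let $\mathbb D$ be the open unit disk and $\mathbb T$ its boundary. Integrals over $\mathbb T$ use normalized Lebesgue measure, and relations on $\mathbb T$ hold almost everywhere. An analytic function is *real* if its Taylor coefficients at $0$ are real.

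⋄ **Market demand.** Demand is
$$D_t=\mu+\psi(\mathcal B)\epsilon_t,$$
where $\mathcal B$ is the backshift operator, $\{\epsilon_t\}$ is standard Gaussian white noise, and $\psi\in\mathbb H^2$ is real and outer. We normalize spectral densities so that this process has density $|\psi|^2$.

⋄ **Admissible policies.** There are $N\ge2$ sellers, each with mean demand $\mu/N$.

**Definition 1 (Admissible policy).** An admissible policy consists of real functions $\mathcal T_1,\dots,\mathcal T_N\in\mathbb H^2$ with $\psi\mathcal T_n\in\mathbb H^2$ and $\sum_n\mathcal T_n=1$. Seller $n$ receives
$$D_{nt}=\mu/N+(\psi\mathcal T_n)(\mathcal B)\epsilon_t .$$
The policy has *order at most $d$* if $\mathcal T_n=p_n/p$ for real polynomials $p,p_1,\dots,p_N$ of degree at most $d$, where $p$ has no zero in $\overline{\mathbb D}$.

This is the CX class with equal means and with finite seller variance made explicit. A finite-order policy is computed from observed demand by a stable linear recursion. The *uniform policy* is $\mathcal T_n=1/N$.

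⋄ **Inventory and platform payoff.** Each seller forecasts from its own history, and its safety stock is proportional to its one-step root MSFE. A policy is *neutral* if this error has a common value $\sigma$. In the CX model, participation, fulfillment choices and the platform's payoff depend on a neutral policy only through $\sigma$. We need no other property of the payoff.

⋄ **Spectral neutrality.**

**Definition 2.** An admissible policy is *spectrally neutral* if $|\mathcal T_1|^2=\dots=|\mathcal T_N|^2$ on $\mathbb T$. The common value $w$ is its *gain*. A *target gain* is a function $w\ge0$ on $\mathbb T$ such that $w(\bar\zeta)=w(\zeta)$ and both $w$ and $w|\psi|^2$ are integrable. It is *implementable* if it is the gain of a spectrally neutral policy.

Under such a policy every seller has spectral density $w|\psi|^2$. Since demand is Gaussian, spectral neutrality is equivalent to equality in law of the $N$ demand processes.

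**Example 1 (Neutrality at one horizon).** Let market demand be i.i.d., let $N$ be even, and let $\sigma>\sigma_{\rm L}=|\psi(0)|/N$. The CX policy is $\mathcal T_n=(1+(-1)^n(\sigma/\sigma_{\rm L})z)/N$. The outer factor of seller $n$'s demand is $\sigma+(-1)^n\sigma_{\rm L}z$, so its MSFE for two-period demand is
$$\sigma^2+(\sigma+(-1)^n\sigma_{\rm L})^2.$$
As $\sigma\downarrow\sigma_{\rm L}$, the ratio between even and odd sellers tends to five. ∎

## 4. Preliminaries

### 4.1. Inner–outer factorization

We use the following standard facts (Garnett 2007, Chapter II; Brockwell and Davis 2006, Section 5.8). A function $\mathcal I\in\mathbb H^\infty$ is *inner* if $|\mathcal I|=1$ on $\mathbb T$. A nonzero $\mathcal O\in\mathbb H^2$ is *outer* if $\log|\mathcal O(0)|=\int\log|\mathcal O|$. Outer functions have no zeros in $\mathbb D$.

If $w$ and $\log w$ are integrable, there is a unique outer $\mathcal O$ with $|\mathcal O|^2=w$ and $\mathcal O(0)>0$. It is real when $w(\bar\zeta)=w(\zeta)$. Every nonzero $f\in\mathbb H^2$ is nonzero almost everywhere on $\mathbb T$ and factors as $f=\mathcal O\mathcal I$. The process $f(\mathcal B)\epsilon_t$ has root MSFE $|\mathcal O(0)|$, and it is invertible with respect to $\{\epsilon_t\}$ exactly when $\mathcal I$ is constant.

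A function on $\mathbb T$ is *of bounded type* if it equals $p/q$ with $p,q\in\mathbb H^\infty$ and $q\not\equiv0$. These functions form a field containing $\mathbb H^2$ and the rational functions. If $q$ is outer and $p/q$ is bounded on $\mathbb T$, then $p/q\in\mathbb H^\infty$ (Smirnov's theorem).

### 4.2. Spectral neutrality in the $z$-domain

The filters of a spectrally neutral policy share an outer factor $\mathcal O$. Hence
$$\mathcal T_n=\frac{\mathcal I_n}{g},\qquad g=\sum_{n=1}^N\mathcal I_n=\frac1{\mathcal O},\qquad \sigma=\frac{|\psi(0)|}{|g(0)|},\tag{1}$$
where the $\mathcal I_n$ are real inner functions. The design problem is to choose these functions so that their sum has a suitable reciprocal.

### 4.3. Uniform allocation as a lower bound

Recall that $\sigma_{\rm L}=|\psi(0)|/N$.

**Proposition 1 (Necessary conditions).** *The gain of a spectrally neutral policy is of bounded type and satisfies $w\ge N^{-2}$. In particular, $\sigma\ge\sigma_{\rm L}$.*

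The uniform policy attains these bounds, and no other policy has a gain uniformly close to $N^{-2}$.

**Proposition 2 (Rigidity).** *A spectrally neutral policy is uniform if $N=2$, or if $N\ge3$ and $\operatorname{ess\,sup}w<(N-2)^{-2}$.*

## 5. Optimal Spectrally Neutral Demand Allocation Policies

### 5.1. Implementable forecast errors

**Theorem 1.** *Consider the model of Section 3.*

*(a) If $N=2$, the only spectrally neutral policy is uniform.*

*(b) If $N\ge3$, the root MSFEs of spectrally neutral policies are exactly $[\sigma_{\rm L},\infty)$. Each $\sigma>\sigma_{\rm L}$ is implemented by a finite-order policy that depends only on $N$ and $\sigma/\sigma_{\rm L}$, has $\mathcal T_n(0)=1/N$ for all $n$, and makes every seller's demand non-invertible.*

*(c) For even $N\ge4$, the policy in (b) can be chosen of order at most six. For odd $N$ and any fixed $d$, the root MSFEs of spectrally neutral policies of order at most $d$ are bounded.*

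Thus, with at least three sellers, spectral neutrality leaves the optimal value of the CX platform problem unchanged.

To construct the policies, put $a=\sigma_{\rm L}/\sigma\in(0,1)$. By (1), it suffices to find real finite Blaschke products with $\mathcal I_n(0)=a$ whose sum has no zero in $\overline{\mathbb D}$. Write
$$\varphi_r(z)=\frac{r+z}{1+rz},\qquad \chi_a(z)=\frac{a+z+z^2}{1+z+az^2}.$$

**Proposition 3 (Even $N$).** *Let $N\ge4$ be even and $0<a<1$. The functions*
$$\mathcal I_n(z)=\varphi_a((-1)^nz)\quad(n\le N-2),\qquad \mathcal I_{N-1}(z)=\chi_a(-z),\qquad\mathcal I_N(z)=\chi_a(z)$$
*are Blaschke products whose sum $g$ has no zero in $\overline{\mathbb D}$. The policy $\mathcal T_n=\mathcal I_n/g$ has order at most six.*

For odd $N$, three sellers must be treated together.

**Lemma 1.** *For every $a\in(0,1)$ there are real finite Blaschke products $J_1,J_2,J_3$ with $0\le J_n(0)<a$ and $\operatorname{Re}(J_1+J_2+J_3)>0$ at every point of $\mathbb T$.*

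**Proposition 4 (Odd $N$).** *Let $N\ge3$ be odd and $0<a<1$. Take $J_1,J_2,J_3$ as in Lemma 1 and $J_n(z)=(-1)^nz$ for $4\le n\le N$. Put*
$$\mathcal I_n=\varphi_{r_n}\circ J_n,\qquad r_n=\frac{a-J_n(0)}{1-aJ_n(0)}.$$
*Then $\mathcal I_n(0)=a$, and $\sum_n\mathcal I_n$ has positive real part on $\overline{\mathbb D}$.*

### 5.2. Implementable order-level routing

Because $\mathcal T_n(0)=1/N$, the policies of Theorem 1 satisfy
$$D_{nt}=D_t/N+o_{nt},\qquad o_{nt}=(\mathcal T_n(\mathcal B)-1/N)(D_t-\mu).$$
The offsets $o_{nt}$ sum to zero and are known before period $t$ begins. The offset-tracking algorithm of CX therefore applies unchanged. It sends each order to a seller whose current order count minus $o_{nt}$ is smallest.

If $D_t$ is an integer and the targets $D_{nt}$ are nonnegative, every final count is within one unit of its target. This is Proposition 6 of CX, whose proof uses no property of the offsets other than their zero sum.

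### 5.3. Implementable spectra

**Theorem 2.** *Let $N\ge3$ and let $w$ be a target gain.*

*(a) If $w\ge(N-2)^{-2}$ on $\mathbb T$, then $w$ is implementable if and only if it is of bounded type. The policy can then be chosen with $\mathcal T_n(0)\ge0$ for all $n$.*

*(b) If $\operatorname{ess\,sup}w<(N-2)^{-2}$, then $w$ is implementable if and only if $w=N^{-2}$.*

Constant gains show that the threshold cannot be improved in either part. The existence statement in (a) comes from the following decomposition.

**Proposition 5 (Sums of inner functions).** *Let $N\ge3$, and let $g\in\mathbb H^\infty$ be real with $g(0)>0$ and $\|g\|_\infty\le N-2$. Then $g$ is a sum of $N$ real inner functions if and only if $\bar g$ is of bounded type. The summands can be chosen nonnegative at the origin.*

Two choices of gain have a direct operational meaning.

**Corollary 1.** *Let $N\ge3$.*

*(a) For $\gamma>0$, there is an admissible policy under which every seller's demand has the law of $\{\mu/N+\gamma(D_t-\mu)\}$ if and only if $\gamma=1/N$ or $\gamma\ge1/(N-2)$.*

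*(b) Suppose $\psi$ is rational with no zeros or poles in $\overline{\mathbb D}$. For every $\sigma\ge\|\psi\|_\infty/(N-2)$, there is an admissible policy under which each seller's demand is i.i.d. with variance $\sigma^2$.*

In (a), every seller's autocorrelations are those of the market. In (b), each seller has the least variance compatible with root MSFE $\sigma$, since an MSFE never exceeds the variance.

## 6. Illustrative Example

The numerical instance of CX has $N=10$, $\mu=15$ and $\psi=5$. Here $\sigma_{\rm L}=0.5$, and their optimal target is $\sigma^\star\approx8.87$. Since $\sigma^\star>5/8$, Corollary 1 supplies i.i.d. seller streams with that root MSFE.

| Policy | One-period MSFE | Two-period MSFE | Variance |
|---|---|---|---|
| CX, even sellers | 78.7 | 166.5 | 78.9 |
| CX, odd sellers | 78.7 | 148.7 | 78.9 |
| Corollary 1, all sellers | 78.7 | 157.4 | 78.7 |

The table uses the rounded target $8.87$. Proposition 3, with $a\approx0.056$, gives another spectrally neutral policy with the same target and order at most six.

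CX report that their payoff falls from $372.45$ to $349.70$ if sellers use their best exponential-smoothing forecast and the policy is not retuned. For an i.i.d. stream, that forecast is the constant mean, which is optimal. The policy of Corollary 1 therefore earns $372.45$ under both forecasting assumptions. These comparisons are internal to the Gaussian model, since negative allocations are frequent at these parameters under all three policies.

## 7. Discussion

### 7.1. Lead times

With a common replenishment lead time $L$, safety stock depends on the root MSFE of demand over the next $L+1$ periods. Let $\sigma_{\rm L}^{(L)}$ be its value under uniform splitting. A spectrally neutral policy equalizes this error across sellers for all $L$ simultaneously.

**Corollary 2.** *For $N\ge3$ and each integer $L\ge0$, the lead-time root MSFEs of spectrally neutral policies are exactly $[\sigma_{\rm L}^{(L)},\infty)$. Every value is attained by a finite-order policy with $\mathcal T_n(0)=1/N$.*

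### 7.2. Scope

The policies of Theorem 2 may have infinite order, and they need not split current demand equally. The second feature is unavoidable. If $w$ is constant and all $\mathcal T_n(0)$ are positive, identity (A1) below gives $1/w=\sum_n1/\mathcal T_n(0)\ge N^2$, so $w=N^{-2}$.

Our impossibility results concern the class in Definition 1. They do not cover platforms that add exogenous noise to allocations or use nonlinear or time-varying rules. As in CX, nonnegativity of allocations is not imposed.

## 8. Conclusion

In the linear Gaussian model, giving sellers identically distributed demand removes the platform's control over forecast error when there are two sellers. With three or more, it preserves the entire range. Above a sharp threshold, the platform can also prescribe any target gain of bounded type.

Two questions remain open. For gains covered by neither part of Theorem 2, we have the necessary conditions of Proposition 1 but no characterization. For odd $N$, we have not determined how fast the minimal order grows with $\sigma/\sigma_{\rm L}$.

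## References

Aleksandrov, A. B. 1982. The existence of inner functions in the ball. *Mat. Sbornik* 118, 147–163.

Brockwell, P. J., R. A. Davis. 2006. *Time Series: Theory and Methods*, 2nd ed. Springer.

Caldentey, R., A. Giloni, C. Hurvich, Y. Zhang. 2025. Information design and sharing in supply chains. *Mathematics of Operations Research*.

Caldentey, R., T. Xie. 2026. Intertemporal demand allocation for inventory control in online marketplaces. arXiv:2604.07312.

Darboux, G. 1879. De l'emploi des fonctions elliptiques dans la théorie du quadrilatère plan. *Bull. Sci. Math. Astron.* (2) 3, 109–128.

Douglas, R. G., H. S. Shapiro, A. L. Shields. 1970. Cyclic vectors and invariant subspaces for the backward shift operator. *Ann. Inst. Fourier* 20, 37–76.

Fisher, S. 1968. The convex hull of the finite Blaschke products. *Bull. Amer. Math. Soc.* 74, 1128–1129.

Garnett, J. B. 2007. *Bounded Analytic Functions*, revised 1st ed. Springer.

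Haagerup, U., R. V. Kadison, G. K. Pedersen. 2007. Means of unitary operators, revisited. *Math. Scand.* 100, 193–197.

Kadison, R. V., G. K. Pedersen. 1985. Means and convex combinations of unitary operators. *Math. Scand.* 57, 249–266.

Marshall, D. E. 1976. Blaschke products generate $H^\infty$. *Bull. Amer. Math. Soc.* 82, 494–496.

Mashreghi, J., T. Ransford. 2017. Approximation in the closed unit ball. arXiv:1701.05538.

Nakazi, T. 1992. Sum of two inner functions and exposed points in $H^1$. *Proc. Edinburgh Math. Soc.* 35.

Talwai, P., R. Caldentey, A. Giloni, C. Hurvich, D. Simchi-Levi, Y. Zhang. 2026. Designing information delays in supply chains. arXiv:2601.00265.

Yang, L., T. Horel, M. A. Dahleh. 2026. Designing information and downstream allocation: The case of Amazon's Buy Box. arXiv:2612.03200.

## Appendix A: Proofs

**Proof of Proposition 1.** On $\mathbb T$ we have $1\le\sum_n|\mathcal T_n|=N\sqrt w$. Hence $w\ge N^{-2}$ and
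$$\sigma=|\psi(0)|\exp\Big(\tfrac12\int\log w\Big)\ge\sigma_{\rm L}.$$
Conjugating $\sum_n\mathcal T_n=1$ and using $\overline{\mathcal T_n}=w/\mathcal T_n$ gives
$$\frac1w=\sum_{n=1}^N\frac1{\mathcal T_n}.\tag{A1}$$
Thus $w$ is of bounded type. ∎

**Proof of Proposition 2.** Under either hypothesis,
$$R_n=\frac{N\mathcal T_n-1}{1+(N-2)\mathcal T_n}$$
is a real function in $\mathbb H^2$, and its denominator is positive at $0$. On $\mathbb T$ we have $|1-\mathcal T_n|=|\sum_{j\ne n}\mathcal T_j|\le(N-1)|\mathcal T_n|$. Therefore
$$|1+(N-2)\mathcal T_n|^2\operatorname{Re}R_n=(N-1)^2|\mathcal T_n|^2-|1-\mathcal T_n|^2\ge0.$$
It follows that $R_n(0)=\int\operatorname{Re}R_n\ge0$, so $\mathcal T_n(0)\ge1/N$. These values sum to one, so equality holds for every $n$. Then $\operatorname{Re}R_n=0$ on $\mathbb T$ and $R_n(0)=0$, which force $R_n\equiv0$. ∎

**Proof of Proposition 3.** Both roots of $z^2+z+a$ lie in $\mathbb D$. They belong to $(-1,0)$ if $a\le1/4$ and have modulus $\sqrt a$ otherwise. Thus $\chi_a$, like $\varphi_a$, is a Blaschke product.

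Put $y=z^2$ and $m=N/2-1\ge1$. Then
$$\varphi_a(z)+\varphi_a(-z)=\frac{2a(1-y)}{1-a^2y},\qquad
\chi_a(z)+\chi_a(-z)=\frac{2a\,[(1-y)^2+(2+a)y]}{(1-y)(1-a^2y)+a(2+a)y}.$$
Consequently $g=2a\,p(z^2)/q(z)$, where
$$q(z)=(1-a^2z^2)(1+z+az^2)(1-z+az^2),$$
$$p(y)=(m+1)(1-y)^2(1-a^2y)+(2+a)\,y\,[1-a^2y+ma(1-y)].$$
We have $p(0)=m+1$. For $0<|y|\le1$,
$$\frac{p(y)}{y(1-a^2y)}=(m+1)\Big(y+\frac1y-2\Big)+(2+a)\Big(1+ma\,\frac{1-y}{1-a^2y}\Big).\tag{A2}$$
The imaginary part of (A2) is
$$-\operatorname{Im}y\,\Big[(m+1)(|y|^{-2}-1)+\frac{(2+a)ma(1-a^2)}{|1-a^2y|^2}\Big],$$
which is nonzero for nonreal $y$. For $0<y\le1$, (A2) is positive. For $-1\le y<0$ we have $a(1-y)/(1-a^2y)\le2a/(1+a^2)\le1$, so (A2) is at most $(m+1)(a-2)<0$.

Hence $p$ has no zero in $\overline{\mathbb D}$. Finally, $\mathcal T_n=q\mathcal I_n/(2a\,p(z^2))$ is a ratio of polynomials of degree at most six. ∎

**Proof of Lemma 1.** We first construct three infinite products with a positive constant sum. We then make the products finite by slowly spreading out their zeros. The subscripts of $J$ and of the signs $\kappa$ below are read modulo $3$.

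*Step 1: The products.* Let $\beta(s)=\tanh(s/2)$. The substitution $z=\beta(s)$ maps the strip $|\operatorname{Im}s|<\pi/2$ onto $\mathbb D$. For real $t$, it turns $\beta(s-t)$ into the real Blaschke factor $\varphi_{-\beta(t)}(z)$.

Given increasing real nodes $t_k$ indexed by consecutive integers, put $(\kappa_0,\kappa_1,\kappa_2)=(1,1,-1)$ and
$$J_n(s)=\kappa_{n-j}\prod_{\substack{k\le j\\k\not\equiv n\ (3)}}\beta(s-t_k)\prod_{\substack{k>j\\k\not\equiv n\ (3)}}\beta(t_k-s).\tag{A3}$$
This expression is unchanged when $j$ is replaced by $j+1$, provided $j+1$ is a node index. Indeed, if $n\equiv j+1$, neither the products nor the prefactor changes. Otherwise, one factor and the prefactor both change sign. We may therefore choose $j$ as convenient.

*Step 2: Equally spaced nodes.* Let $t_k=k\tau$ for all $k\in\mathbb Z$, with $\tau>0$. The factors tend to one exponentially as $|k|\to\infty$, so the products are meromorphic on $\mathbb C$. They have period $2\pi i$, and their poles are simple and lie in $i\pi+\tau\mathbb Z+2\pi i\mathbb Z$.

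Taking $j=n$ in (A3) shows that $J_n(s)=J_0(s-n\tau)$ for every integer $n$. Hence $J_0+J_1+J_2$ has periods $\tau$ and $2\pi i$, with at most one simple pole per period cell. Such an elliptic function is constant. Since $J_1(0)=J_2(0)=0$, its value is
$$c(\tau)=\prod_{k\ge1,\ 3\nmid k}\tanh^2(k\tau/2)>0.\tag{A4}$$

*Step 3: Finitely many nodes.* For an integer $M>1/a$, take
$$t_k=ak+\frac{k|k|}{M},\qquad |k|\le M^2.$$
The gaps are $t_{k+1}-t_k=a+|2k+1|/M$. As functions of $z$, the $J_n$ are real finite Blaschke products. They satisfy $J_1(0)=J_2(0)=0$ and $0<J_0(0)\le\tanh(t_1/2)<a$.

Taking $j=M^2$ and $j=-M^2-1$ shows that their sum equals $1$ at $z=1$ and $z=-1$. By conjugation symmetry, it remains to prove that for large $M$ the sum has positive real part on the line $\operatorname{Im}s=\pi/2$.

Suppose instead that the real part is nonpositive at $s=u_M+i\pi/2$, along a sequence $M\to\infty$. In (A3), choose $j=j_M$ so that $t_j$ is a node nearest to $u_M$. All factors have modulus one on this line, and $|\beta(x\pm i\pi/2)-1|\le2e^{-x}$. The factor with index $k\ne j$ therefore differs from $1$ by at most
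$$2e^{-|t_k-t_j|/2}\le2e^{-a|k-j|/2}.\tag{A5}$$
This bound is summable in $k-j$, uniformly in $M$, so limits may be taken factor by factor. After passing to a subsequence, one of two cases holds.

1. *$|j|/M\to\lambda<\infty$.* For each fixed integer $l$, the node $t_{j+l}$ exists for large $M$, and $t_{j+l}-t_j\to l(a+2\lambda)$. Also $u_M-t_j$ is bounded, so we may assume it converges. The three products then converge to the values, at one common point, of the products in Step 2 with $\tau=a+2\lambda$. Their sum tends to $c(a+2\lambda)>0$.

2. *$|j|/M\to\infty$.* The gaps adjacent to $t_j$ tend to infinity. By (A5), all factors with $k\ne j$ contribute $1+o(1)$. Thus $J_j=1+o(1)$, $J_{j+1}=\beta(s-t_j)+o(1)$ and $J_{j+2}=-\beta(s-t_j)+o(1)$. The sum tends to $1$.

Both cases contradict the choice of $u_M$. ∎

**Proof of Proposition 4.** We have $0<r_n<1$ and $\varphi_{r_n}(J_n(0))=a$. For $|x|=1$ and $0\le r<1$,
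$$\operatorname{Re}\varphi_r(x)-\operatorname{Re}x=\frac{2r(\operatorname{Im}x)^2}{|1+rx|^2}\ge0.$$
Since $\sum_{n\ge4}J_n=0$, it follows that
$$\operatorname{Re}\sum_n\mathcal I_n\ge\operatorname{Re}(J_1+J_2+J_3)>0$$
everywhere on $\mathbb T$. The minimum principle extends positivity to $\overline{\mathbb D}$. ∎

**Proof of Theorem 1.** Part (a) is contained in Proposition 2.

For (b), Proposition 1 gives the lower bound, which the uniform policy attains. If $\sigma>\sigma_{\rm L}$, apply Proposition 3 or 4 with $a=\sigma_{\rm L}/\sigma$. The sum $g$ is rational, with no zeros or poles in $\overline{\mathbb D}$, so $1/g$ is bounded and outer. Hence $\mathcal T_n=\mathcal I_n/g$ is admissible, spectrally neutral and of finite order.

Since $g(0)=Na$, we obtain $\mathcal T_n(0)=1/N$ and root MSFE $|\psi(0)|/(Na)=\sigma$. Each $\mathcal I_n$ is nonconstant because $|\mathcal I_n(0)|<1$, so every seller's demand is non-invertible.

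The even case of (c) is in Proposition 3. For odd $N$, suppose that a sequence of spectrally neutral policies of order at most $d$ has $\sigma\to\infty$. In (1), the $\mathcal I_n$ are real Blaschke products of degree at most $d$. Their sums $g$ have no zeros in $\mathbb D$, and $g(0)\to0$.

A Blaschke factor whose zero converges to a point of $\mathbb T$ converges locally uniformly to a unimodular constant. Along a subsequence, therefore, each $\mathcal I_n$ converges locally uniformly to a real finite Blaschke product, possibly constant. By Hurwitz's theorem, these limits sum to zero identically. But each limit equals $\pm1$ at $z=1$, and an odd number of such values cannot sum to zero. ∎

**Proof of Theorem 2.** Proposition 2 and the uniform policy give (b). Proposition 1 gives necessity in (a).

For sufficiency, note that $\log w$ is integrable. Let $\mathcal O\in\mathbb H^2$ be the real outer function with $|\mathcal O|^2=w$ and $\mathcal O(0)>0$. Then $g=1/\mathcal O$ belongs to $\mathbb H^\infty$, with $\|g\|_\infty\le N-2$ and $g(0)>0$. Moreover, $\bar g=1/(wg)$ is of bounded type.

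Proposition 5, proved in Appendix B, gives real inner functions with $\sum_n\mathcal I_n=g$ and $\mathcal I_n(0)\ge0$. The filters $\mathcal T_n=\mathcal O\mathcal I_n\in\mathbb H^2$ sum to one, have gain $w$, and are nonnegative at $0$. Finally, $\psi\mathcal T_n\in\mathbb H^1\cap L^2=\mathbb H^2$. ∎

**Proof of Corollary 1.** Apply Theorem 2 with $w=\gamma^2$ for (a), and with $w(z)=\sigma^2/(\psi(z)\psi(1/z))$ for (b). A stationary Gaussian process is determined in law by its mean and spectral density. ∎

**Proof of Corollary 2.** The lead-time MSFE is
$$\inf_p\int|1+z+\dots+z^L-z^{L+1}p(z)|^2\,w|\psi|^2,$$
where $p$ ranges over real polynomials. The lower bound follows from $w\ge N^{-2}$. By the Wold representation, the same MSFE equals $\sum_{j=0}^L(\theta_0+\dots+\theta_j)^2$, where $\psi/g=\sum_k\theta_kz^k$ is the outer factor of seller demand (CX, Proposition 7).

Fix $a_0\in(0,1)$ and use Proposition 3 or 4 for $a\in[a_0,1)$. For odd $N$, keep the triple chosen for $a_0$. The sum $g$ depends continuously on $a$, locally uniformly in $\mathbb D$. It tends to $N$ as $a\to1$, because $\mathcal I_n(0)\to1$ forces $\mathcal I_n\to1$ locally uniformly.

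The lead-time root MSFE is therefore continuous in $a$ and tends to $\sigma_{\rm L}^{(L)}$. At $a_0$ it is at least $|\theta_0|=\sigma_{\rm L}/a_0$. Since $a_0$ is arbitrary, every value above $\sigma_{\rm L}^{(L)}$ is attained. The uniform policy attains the endpoint. ∎

## Appendix B: Sums of Inner Functions

Let $\mathcal A$ be the real Banach algebra of real functions in $\mathbb H^\infty$, with supremum norm $\|\cdot\|$. It is an integral domain. We obtain the summands in Proposition 5 as the roots of a polynomial over $\mathcal A$. Two standard lemmas are needed.

**Lemma 2.** *If $f\in\mathcal A$ and $\bar f$ is of bounded type, then $\theta\bar f\in\mathcal A$ for some real inner function $\theta$.*

**Proof.** Write $\bar f=p/q$ with $p,q\in\mathbb H^\infty$, and let $\theta_1$ be the inner factor of $q$. Smirnov's theorem gives $\theta_1\bar f\in\mathbb H^\infty$. The function $\theta(z)=\theta_1(z)\overline{\theta_1(\bar z)}$ is real and inner. Then $\theta\bar f\in\mathbb H^\infty$ takes conjugate values at conjugate points of $\mathbb T$, so it is real. ∎

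**Lemma 3 (Hensel's lemma).** *There is $c_N>0$ with the following property. Let $P\in\mathcal A[X]$ have degree at most $N$ and coefficients of norm at most $2^N$. Suppose $x,\eta\in\mathcal A$ satisfy*
$$\|x\|\le1,\qquad \|\eta\|\le c_N,\qquad P(x)=P'(x)^2\eta.$$
*Then $P$ has a root in $x+P'(x)\eta\mathcal A$. Primes denote derivatives in $X$.*

**Proof.** Put $d=P'(x)$ and write $P(x+Y)=P(x)+dY+Y^2R(Y)$. The norms of $d$ and of the coefficients of $R$ are bounded in terms of $N$. We have
$$P(x+d\eta y)=d^2\eta\,[\,1+y+\eta y^2R(d\eta y)\,].$$
For small $c_N$, the map $y\mapsto-1-\eta y^2R(d\eta y)$ is a contraction of the ball $\|y\|\le2$ into itself. Its fixed point gives the root. ∎

**Proof of Proposition 5.** If $g=\sum_n\mathcal I_n$, then $\bar g=\sum_n1/\mathcal I_n$ is of bounded type.

Conversely, suppose $\bar g$ is of bounded type. Put $k=N-2$ and $b=g/k$. If $b$ is inner, take $k$ copies of $b$ together with $z$ and $-z$. Assume from now on that $b$ is not inner.

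*Step 1: A family of polynomials whose roots sum to $g$.* Choose $\theta$ for $b$ by Lemma 2. Then $\theta(1-|b|^2)=\theta-b(\theta\bar b)$ is a nonzero element of $\mathcal A$. Dividing it by a power of $z$ gives $e\in\mathcal A$ with $e(0)\ne0$, with $|e|=1-|b|^2$ on $\mathbb T$, and with $\bar e$ of bounded type.

Choose distinct $\lambda_1,\dots,\lambda_k\in[-\frac12,\frac12]$ with sum zero, and put $b_j=b+\lambda_je$. On $\mathbb T$,
$$\sum_jb_j=g,\qquad |b_j|\le|b|+\tfrac12(1-|b|^2)\le1.$$
The values $b_j(0)$ are distinct. We take the $\lambda_j$ small enough that these values are positive.

By Lemma 2, there is a real inner function $\Theta$ such that both
$$A(X)=\prod_{j=1}^k(X-b_j),\qquad Q(X)=\Theta\prod_{j=1}^k(1-\bar b_jX)$$
belong to $\mathcal A[X]$. For $v\in\mathcal A$ with $\|v\|\le1$, define
$$P_v(X)=X^2A(X)-vQ(X).$$
This polynomial is monic of degree $N$, and its coefficients have norm at most $2^N$. Since $\deg Q\le N-2$, its coefficient of $X^{N-1}$ is $-g$ for every $v$.

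At almost every point of $\mathbb T$, and for every complex $x$,
$$|x-b_j|^2-|1-\bar b_jx|^2=(|x|^2-1)(1-|b_j|^2).$$
If $|x|>1$, then $A(x)\ne0$ and $|A(x)|\ge|Q(x)|$, so $P_v(x)\ne0$. If $|x|<1$ and $|v|=1$, then $Q(x)\ne0$ and $|Q(x)|\ge|A(x)|$, so again $P_v(x)\ne0$. We conclude:

> **(R)** Every root of $P_v$ in $\mathcal A$ has norm at most one. If $v$ is inner, every such root is inner.

It now suffices to find an inner $v\in\mathcal A$ for which $P_v$ splits over $\mathcal A$, with roots nonnegative at the origin.

*Step 2: A first splitting with distinct roots.* Let $A_0=\prod_j(-b_j)$ and $d_j=b_j^2A'(b_j)$. These are nonzero elements of $\mathcal A$. For small $\rho>0$, put
$$h=\rho z\prod_jd_j,\qquad v_0=A_0^3\Theta h^2,\qquad P=P_{v_0}.$$
Then $\|v_0\|<1$. The quotients $h/A_0$ and $h/d_j$ lie in $z\mathcal A$ and have norms tending to zero with $\rho$.

At $X=b_j$,
$$P(b_j)=-v_0Q(b_j),\qquad P'(b_j)=d_j\big(1-(v_0/d_j)Q'(b_j)\big).$$
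The last factor is invertible for small $\rho$. Thus $P(b_j)/P'(b_j)^2$ lies in $z\mathcal A$ and has small norm. Lemma 3 gives a root in $b_j+z\mathcal A$.

For the remaining two roots, start from $x_\pm=\pm A_0\Theta h$. Write $O(h)$ for $h$ times an element of $\mathcal A$ whose norm stays bounded as $\rho\to0$. Then $A(x_\pm)=A_0(1+O(h))$ and $Q(x_\pm)=\Theta(1+O(h))$. Substitution gives
$$P(x_\pm)=A_0^3\Theta^2h^2\,O(h),\qquad P'(x_\pm)=\pm2A_0^2\Theta h\,(1+O(h)).$$
Hence $P(x_\pm)/P'(x_\pm)^2=O(h)/A_0$ also lies in $z\mathcal A$ and has small norm. Lemma 3 gives roots
$$\pm A_0\Theta h\,(1+zr_\pm),\qquad r_\pm\in\mathcal A.$$
Both vanish at the origin. They are distinct, since their difference is $A_0\Theta h\,(2+zr_++zr_-)\ne0$.

Fix such a $\rho$. We have found $N$ distinct roots $x_1^0,\dots,x_N^0$, whose values at the origin are $b_1(0),\dots,b_k(0),0,0$. Choose $m\ge1$ so that no two of them are congruent modulo $z^m\mathcal A$.

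Call $v\in\mathcal A$ *split* if $\|v\|<1$ and
$$P_v=\prod_{n=1}^N(X-x_n),\qquad x_n\in x_n^0+z^m\mathcal A.$$
A monic polynomial of degree $N$ with $N$ distinct roots in an integral domain is the product of the corresponding linear factors. Thus $v_0$ is split.

*Step 3: Perturbations that preserve splitting.* Let $\Delta(v)$ be the resultant of $P_v$ and $P_v'$. It is a polynomial in $v$ with coefficients in $\mathcal A$. Whenever $P_v=\prod_n(X-x_n)$, it equals $\prod_nP_v'(x_n)$.

Let $v$ be split, and let $E\in\mathcal A$ be outer with $|E|=1-|v|$ on $\mathbb T$. We claim that there is $\delta>0$, depending only on $N$, such that $v+u$ is split for
$$u=\delta z^\ell\Delta(v)^2E,\qquad \ell\ge m.\tag{B1}$$

By (R), the elements $f_n=P_v'(x_n)=\prod_{j\ne n}(x_n-x_j)$ have norm at most $2^{N-1}$. For small $\delta$ we therefore have $|v+u|\le(1+|v|)/2$ on $\mathbb T$, so $\|v+u\|<1$. Next,
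$$P_{v+u}(x_n)=-uQ(x_n),\qquad P_{v+u}'(x_n)=f_n\big(1-(u/f_n)Q'(x_n)\big).$$
Both $u/f_n$ and $u/f_n^2$ lie in $z^\ell\mathcal A$, with norms at most $\delta$ times a constant depending only on $N$. The norms of $Q(x_n)$ and $Q'(x_n)$ are also bounded in terms of $N$.

For sufficiently small $\delta=\delta(N)$, Lemma 3 thus gives a root of $P_{v+u}$ in each class $x_n+z^m\mathcal A$. These roots are distinct, which proves the claim.

*Step 4: Iteration.* Starting from $v_0$, define $v_{i+1}=v_i+u_i$, with $u_i$ given by (B1) for $v=v_i$. By the Riemann–Lebesgue lemma, the exponent $\ell$ at step $i$ can be chosen so large that the $L^2$ inner products satisfy
$$|\langle u_i,u_j\rangle|\le2^{-i-j}\qquad(j<i).$$
For $p<q$, it follows that
$$\Big|\,\|v_q-v_p\|_2^2-\sum_{i=p}^{q-1}\|u_i\|_2^2\,\Big|\le4^{1-p}.\tag{B2}$$
Taking $p=0$ and using $\|v_i\|<1$ gives $\sum_i\|u_i\|_2^2<\infty$. Then (B2) shows that $(v_i)$ is Cauchy in $\mathbb H^2$. Its limit $v$ lies in the closed unit ball of $\mathcal A$.

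Pass to a subsequence along which $v_i\to v$ almost everywhere on $\mathbb T$. By (R) and Montel's theorem, we may also assume that the $N$ roots of $P_{v_i}$ converge locally uniformly, to functions $\mathcal I_n\in\mathcal A$. Then
$$P_v=\prod_n(X-\mathcal I_n),\qquad \mathcal I_n\in x_n^0+z^m\mathcal A.$$
These roots are distinct. Hence $\Delta(v)$ is a nonzero element of $\mathcal A$, and so is nonzero almost everywhere on $\mathbb T$. Dominated convergence along the subsequence gives
$$\delta^2\int|\Delta(v)|^4(1-|v|)^2=\lim_i\|u_i\|_2^2=0.$$
Thus $v$ is inner, and by (R) so is every $\mathcal I_n$. Comparing coefficients of $X^{N-1}$ gives $\sum_n\mathcal I_n=g$. Finally, $\mathcal I_n(0)=x_n^0(0)\ge0$. ∎
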